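# THE DEMICLOSEDNESS PRINCIPLE FOR COMPACT-VALUED NONEXPANSIVE MAPPINGS IS EQUIVALENT TO THE OPIAL CONDITION

Claude

*Autonomous unpublished manuscript*

*We prove that the demiclosedness principle holds for all compact-valued nonexpansive mappings in a real Banach space if and only if the space satisfies the Opial condition. Hence Browder's principle for uniformly convex spaces does not extend to multi-valued mappings. In every uniformly convex space without the Opial condition, it fails for a self-mapping whose values are finite sets of bounded cardinality. In $L_p[0,1]$, $1<p<\infty$, $p\neq2$, it fails for a mapping from a bounded closed convex set into the space with at most two points in each value. As an application, we consider the Mann iteration in smooth uniformly convex spaces, with arbitrary selections and with parameters bounded away from $0$ and $1$. The Opial condition is necessary and sufficient for its weak convergence for all compact-valued nonexpansive self-mappings that have fixed points and satisfy the endpoint condition.*

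**Keywords:** demiclosedness principle; multi-valued nonexpansive mapping; Opial condition; uniformly convex space; Mann iteration.

*Mathematics Subject Classification*: 47H04, 47H09, 47J25, 46B20.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. We write $K(C)$ for the nonempty compact subsets of $C$, and $KC(C)$ for those that are also convex. Distances between such sets are measured by the Pompeiu–Hausdorff metric
$$\mathcal H(A,B)=\max\Big\{\sup_{x\in A}d(x,B),\ \sup_{y\in B}d(y,A)\Big\}.$$
For $T:C\to K(E)$, put $F(T)=\{p\in C:p\in Tp\}$. Weak convergence is written $\rightharpoonup$.

**Definition 1.1.** *A mapping $T:C\to K(E)$*

*(i) is nonexpansive if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;*

*(ii) satisfies the endpoint condition if $Tp=\{p\}$ for all $p\in F(T)$;*

*(iii) is demiclosed at the origin if $x_n\in C$, $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ together imply $x\in Tx$.*

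Property (iii) is also called demiclosedness of $I-T$ at $0$.

**Definition 1.2.** *The set $C$ satisfies the Opial condition if*
$$\liminf_{n\to\infty}\|x_n-x\|<\liminf_{n\to\infty}\|x_n-y\|$$
*whenever $x_n\in C$, $x_n\rightharpoonup x$ and $y\in C\setminus\{x\}$.*

Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, satisfy this condition. The uniformly convex spaces $L_p[0,1]$, $p\ne2$, do not [11].

Demiclosedness is the usual means of identifying a weak cluster point of an iteration as a fixed point. There are two classical results.

**Theorem 1.1** (Browder [2]). *If $E$ is uniformly convex and $C$ is bounded, then every single-valued nonexpansive mapping $T:C\to E$ is demiclosed at the origin.*

**Theorem 1.2** (Lami Dozo [8]). *If $E$ satisfies the Opial condition and $C$ is weakly compact, then every nonexpansive mapping $T:C\to K(E)$ is demiclosed at the origin.*

Lim [9] showed that the *existence* theory in uniformly convex spaces extends to compact-valued mappings without the Opial condition. Whether Theorem 1.1 extends in the same way is an old question (see the memoir of Xu [18]), which to our knowledge has remained open.

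The same gap appears in approximation theory. Reich [13] proved weak convergence of the Mann iteration for single-valued nonexpansive mappings in uniformly convex spaces with a Fréchet differentiable norm. The multi-valued convergence results in [7, 12, 14, 16] rely instead on the Opial condition, on Hilbert space structure, or on additional hypotheses such as compactness.

Abass, Ogbuisi and Mewomo [1] studied split equilibrium and multi-valued fixed point problems in Hilbert spaces. They list the Opial condition and a multi-valued demiclosedness principle as two separate tools (Lemmas 2.3 and 2.7 there). The second is stated for quasi-nonexpansive mappings, for which it can fail: on $[0,2]$, take $Tx=\{0\}$ for $x\le1$ and $Tx=\{1\}$ for $x>1$, and let $x_n=1+1/n$. For the nonexpansive mappings of [1, Corollary 3.1], it follows from the first tool.

Motivated by this, we show that for nonexpansive mappings the two tools are equivalent in every Banach space (Theorem 3.1 and Corollary 3.1). This answers the question above in the negative. Convex values, a unique fixed point and the endpoint condition do not restore the principle.

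Nor does it help to make the values small. In every uniformly convex space without the Opial condition, the principle fails for a self-mapping with boundedly many points in each value (Theorem 3.2). In every $L_p[0,1]$, $1<p<\infty$, $p\ne2$, it fails for a non-self mapping with at most two points in each value (Theorem 3.3). By Theorem 1.1, two is the least possible number. Finally, in smooth uniformly convex spaces the Opial condition also characterizes weak convergence of the Mann iteration with arbitrary selections (Theorem 4.1).

The sufficiency of the Opial condition in these results follows by known arguments; our contribution is its necessity. We exploit the difference between weak limits and asymptotic centres, whose connection with the Opial condition is well known (see [15]). The regular subsequences we use are due to Goebel [4] and Lim [10]. The idea in Section 4 of letting an iteration drift slowly along a sphere comes from Genel and Lindenstrauss [3] and Hundal [6].

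## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, and $\overline{\mathrm{co}}\,A$ for the closed convex hull of $A$. The asymptotic radius of a bounded sequence $\{x_n\}$ relative to $C$ is
$$\inf_{z\in C}\limsup_{n\to\infty}\|x_n-z\|.$$
The sequence is *regular* relative to $C$ if all its subsequences have the same asymptotic radius.

**Lemma 2.1** [4, 5, 10]. *Every bounded sequence has a subsequence that is regular relative to $C$.*

**Lemma 2.2** (Mazur; Krein–Šmulian). *The closed convex hull of a compact set is compact, and that of a weakly compact set is weakly compact.*

Passing to closed convex hulls does not increase $\mathcal H$, because the distance to a convex set is a continuous convex function.

**Lemma 2.3** [17]. *Let $E$ be uniformly convex and $R>0$. There is a continuous strictly increasing function $g$ with $g(0)=0$ such that*
$$\|(1-t)u+tv\|^2\le(1-t)\|u\|^2+t\|v\|^2-t(1-t)g(\|u-v\|)$$
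*for $\|u\|,\|v\|\le R$ and $t\in[0,1]$.*

**Lemma 2.4** (Marcinkiewicz–Zygmund). *Let $\xi_1,\xi_2,\dots$ be independent random variables with mean zero and $|\xi_l|\le2$. For every $1\le q<\infty$ there is a constant $B_q$ such that $\|\sum_lh_l\xi_l\|_q\le B_q\|h\|_2$ for all $h\in\ell_2$.*

**Lemma 2.5** (Mazur). *Let $1<p<\infty$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. The mapping $u\mapsto\psi(u)$ from $L_p$ to $L_{p/(p-1)}$ is uniformly continuous on bounded sets.*

## 3. MAIN RESULTS

### 3.1. The characterization

We call $C$ *boundedly weakly compact* if its bounded closed convex subsets are weakly compact. This covers weakly compact convex sets and all closed convex subsets of reflexive spaces.

**Lemma 3.1.** *Suppose that $C$ is boundedly weakly compact and fails the Opial condition. Then there are $x_n,x,c\in C$ and $r>0$ such that*
$$x_n\rightharpoonup x\ne c,\qquad\|x_n-c\|\to r,\qquad\liminf_{n\to\infty}\|x_n-z\|\ge r\quad\text{for all }z\in C.\tag{1}$$

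*Proof.* Take $x_n\rightharpoonup x$ and $y\neq x$ that violate the Opial condition. After passing to a subsequence,
$$\lim_n\|x_n-y\|\le\lim_n\|x_n-x\|.$$
By Lemma 2.1, we may also assume that $\{x_n\}$ is regular relative to $C$.

The function $\rho(z)=\limsup_n\|x_n-z\|$ is convex and continuous, and its sublevel sets are bounded. It therefore attains its minimum $r$ on $C$. If $x$ is a minimizer, then so is $y$. Hence there is a minimizer $c\ne x$.

Given $z\in C$, choose a subsequence along which $\|x_n-z\|$ tends to its lower limit. This subsequence has asymptotic radius $r$, so the lower limit is at least $r$. In particular, $\|x_n-c\|\to r$. Finally, $r=0$ would give $x_n\to c$ and thus $x=c$. □

The next lemma constructs a mapping through prescribed pairs $(x_n,y_n)$. No relation between different pairs is required.

**Lemma 3.2.** *Let $c,x_n,y_n\in C$, and suppose that*
$$\varphi_n(z):=\big(\|y_n-c\|-\|z-x_n\|\big)_+\longrightarrow0\quad\text{for every }z\in C.\tag{2}$$
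*Put $u_n=(y_n-c)/\|y_n-c\|$, with $u_n=0$ if $y_n=c$, and define*
$$Tz=\overline{\mathrm{co}}\,\big(\{c\}\cup\{c+\varphi_n(z)u_n:n\ge1\}\big).\tag{3}$$
*Then $T:C\to KC(C)$ is nonexpansive, $y_n\in Tx_n$ for all $n$, and*
$$\|w-c\|\le\max_n\varphi_n(z)\quad\text{for all }w\in Tz.\tag{4}$$
*If moreover $\|y_n-c\|<\|x_n-c\|$ for all $n$, then $Tc=\{c\}$ and $F(T)=\{c\}$.*

*Proof.* The point $S_nz=c+\varphi_n(z)u_n$ lies on the segment $[c,y_n]\subset C$. Each $S_n$ is nonexpansive, and $S_nx_n=y_n$.

By (2), $S_nz\to c$. Thus $\{c\}\cup\{S_nz:n\ge1\}$ is compact, and $Tz\in KC(C)$ by Lemma 2.2. Matching $S_nz$ with $S_nz'$, and $c$ with $c$, gives $\mathcal H(Tz,Tz')\le\|z-z'\|$. Inequality (4) follows from the convexity of balls. The maximum in it exists by (2).

Under the last hypothesis,
$$\|y_n-c\|-\|z-x_n\|<\|x_n-c\|-\|z-x_n\|\le\|z-c\|.$$
For $z=c$, all $\varphi_n(z)$ therefore vanish, and $Tc=\{c\}$. For $z\ne c$, we obtain $\max_n\varphi_n(z)<\|z-c\|$, so $z\notin Tz$ by (4). □

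**Theorem 3.1.** *Let $C$ be a boundedly weakly compact, closed and convex subset of a real Banach space. The following statements are equivalent.*

*(i) $C$ satisfies the Opial condition.*

*(ii) Every nonexpansive $T:C\to K(C)$ is demiclosed at the origin.*

*(iii) Every nonexpansive $T:C\to KC(C)$ that has exactly one fixed point and satisfies the endpoint condition is demiclosed at the origin.*

*(iv) $F(T)$ is weakly sequentially closed for every nonexpansive $T:C\to KC(C)$.*

*Proof.* For (i)$\Rightarrow$(ii), we recall the argument of [8]. Let $x_n\rightharpoonup x$, and choose $y_n\in Tx_n$ with $\|x_n-y_n\|\to0$. There are $w_n\in Tx$ with $\|y_n-w_n\|\le\|x_n-x\|$. Along a subsequence, $w_n\to w\in Tx$. Along that subsequence,
$$\liminf_n\|x_n-w\|\le\liminf_n\|x_n-x\|,$$
and (i) gives $w=x$.

Clearly (ii) implies (iii) and (iv). Now suppose that (i) fails. Take $x_n,x,c,r$ as in (1), with $x_n\ne c$ for all $n$.

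To contradict (iii), put $y_n=c+\frac n{n+1}(x_n-c)$. Then (2) follows from (1), and $\|y_n-c\|<\|x_n-c\|$. The mapping (3) satisfies $F(T)=\{c\}$ and $Tc=\{c\}$. However,
$$d(x_n,Tx_n)\le\|x_n-y_n\|\to0,\qquad x_n\rightharpoonup x\notin F(T).$$

To contradict (iv), put $y_n=x_n$. Again (2) holds. After discarding finitely many terms, $\varphi_n(x)\le\frac12\|x-c\|$ for all $n$. Then every $x_n$ is a fixed point of the mapping (3), while $x\notin Tx$ by (4). □

**Corollary 3.1.** *For a real Banach space $E$, the following statements are equivalent.*

*(a) $E$ satisfies the Opial condition.*

*(b) For every closed convex $C\subset E$, every nonexpansive $T:C\to K(E)$ is demiclosed at the origin.*

*(c) For every weakly compact convex $C\subset E$, every nonexpansive $T:C\to KC(C)$ is demiclosed at the origin.*

*If $E$ is reflexive and fails (a), then some nonexpansive $T:E\to KC(E)$ with a unique fixed point and the endpoint condition is not demiclosed at the origin.*

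*Proof.* The argument for (i)$\Rightarrow$(ii) above proves (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

Suppose that $x_n\rightharpoonup x$ and $y$ violate (a). The set $C=\overline{\mathrm{co}}(\{x,y\}\cup\{x_n\})$ is weakly compact by Lemma 2.2, and it fails the Opial condition. By Theorem 3.1, (c) fails. The last assertion is Theorem 3.1 with $C=E$. □

### 3.2. Mappings with finitely many values

The values in (3) may be infinite-dimensional. The following lemma lets us control their size.

**Lemma 3.3.** *Let $S_0,S_1,\ldots:C\to E$ be nonexpansive, let $\ell_1,\ell_2,\dots$ be real affine functions on $C$, and let $k\ge1$. Assume that, for every $z\in C$,*

*(a) $S_nz=S_0z$ whenever $\ell_n(z)\le0$;*

*(b) the set $\Lambda(z)=\{n\ge1:\ell_n(z)>0\}$ has at most $k$ elements.*

*Put $Tz=\{S_nz:n\in\Lambda\}$, where $\Lambda$ is any set of exactly $k$ positive integers containing $\Lambda(z)$. Then $T$ is well defined and nonexpansive.*

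*Proof.* If $\Lambda(z)$ has $k$ elements, then $\Lambda$ is unique. Otherwise, every admissible $\Lambda$ gives the set $\{S_0z\}\cup\{S_nz:n\in\Lambda(z)\}$.

Fix $z\ne z'$. An affine function that is positive somewhere on $[z,z']$ is positive at an endpoint. So at most $2k$ of the $\ell_n$ take positive values on this segment, and each of these has at most one zero there. Cut the segment at these zeros.

In the interior of each piece, $\Lambda(\cdot)$ is constant. At the endpoints of the piece it is a subset of that constant set. Hence a single choice of $\Lambda$ defines $T$ on the whole closed piece, and $T$ is nonexpansive there. Adding the lengths of the pieces gives $\mathcal H(Tz,Tz')\le\|z-z'\|$. □

**Theorem 3.2.** *Let $E$ be uniformly convex and fail the Opial condition. There are an integer $k$, a bounded closed convex set $C\subset E$ and a nonexpansive mapping $T:C\to K(C)$ such that every value of $T$ has at most $k$ points and $F(T)$ is not weakly sequentially closed. In particular, $T$ is not demiclosed at the origin.*

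*Proof.* Apply Lemma 3.1 to the whole space and translate. We obtain $x_n\rightharpoonup0$, $e\ne0$ and $r>0$ with
$$\|x_n-e\|\to r,\qquad\liminf_n\|x_n-z\|\ge r\quad(z\in E).$$
Put $c=e/2$. Then $\liminf_n\|x_n-c\|>r$. Otherwise $\|x_n-c\|\to r$ along a subsequence, and uniform convexity would give $\liminf_n\|x_n-\frac34e\|<r$.

Choose $j_n\in E^*$ with $\|j_n\|=1$ and $\langle x_n-c,j_n\rangle=\|x_n-c\|$. Since
$$\|x_n-e\|\ge\langle x_n-2c,j_n\rangle=\|x_n-c\|-\langle c,j_n\rangle,$$
we may assume that $x_n\neq c$ and $\langle c,j_n\rangle\ge2\beta$ for all $n$, for some $\beta>0$.

By reflexivity, we may also assume that $j_n\rightharpoonup j$. After discarding finitely many terms, $|\langle x_n,j\rangle|<\beta$ for all $n$. For each fixed $l$, we then have $|\langle x_n,j_l\rangle|<\beta$ and $|\langle x_l,j_n\rangle|<\beta$ for all large $n$. An inductive choice of a subsequence therefore gives
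$$|\langle x_l,j_n\rangle|<\beta\qquad(l\ne n).$$

Set $C=\overline{\mathrm{co}}(\{c\}\cup\{x_n\})$, which contains $0$, and put $\ell_n(z)=\langle z-c,j_n\rangle$. Choose $k$ with $k\beta\ge\sup_n\|x_n-c\|$. Then
$$\ell_n(c)=0,\qquad\ell_n(x_n)=\|x_n-c\|\le k\beta,\qquad\ell_n(x_l)\le-\beta\quad(l\ne n).\tag{5}$$
By (5), the sum of any $k+1$ of the $\ell_n$, with distinct indices, is nonpositive at $c$ and at every $x_l$. It is therefore nonpositive on $C$. Thus at most $k$ of the $\ell_n$ are positive at any point of $C$.

Define
$$S_0z=c,\qquad S_nz=c+\ell_n(z)_+\frac{x_n-c}{\|x_n-c\|}.$$
These mappings are nonexpansive. By (5), $\ell_n\le\|x_n-c\|$ on $C$, so $S_nz\in[c,x_n]\subset C$. Lemma 3.3 gives a nonexpansive self-mapping $T$ with at most $k$ points in each value and with $x_n\in Tx_n$. Since $\ell_n(0)<0$ for all $n$, we have $T0=\{c\}$. Thus the weak limit $0$ is not a fixed point. □

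The integer $k$ obtained in this way depends on the space. In Lebesgue spaces, a different construction always reaches $k=2$.

**Theorem 3.3.** *Let $1<p<\infty$ and $p\ne2$. There are a bounded closed convex set $C\subset L_p[0,1]$, a nonexpansive mapping $T:C\to K(L_p[0,1])$ with at most two points in each value, and a sequence $\{x_n\}\subset C$ such that*
$$x_n\in Tx_n,\qquad x_n\rightharpoonup0,\qquad0\notin T0.$$
*The same conclusion holds for a mapping whose values are line segments, possibly degenerate.*

*Proof.* Regard $[0,1]$ as a probability space. Let $g_1,\xi_1,g_2,\xi_2,\dots$ be independent. Each $g_l$ is standard Gaussian, and each $\xi_l$ equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. Thus $\int\xi_l=0$ and $\int\xi_l^3=2$.

For $\delta>0$ and $h\in\ell_2$, put
$$x_l=g_l+\delta\xi_l,\qquad G_h=\sum_lh_lg_l,\qquad Y_h=\sum_lh_l\xi_l,\qquad X_h=G_h+\delta Y_h.$$
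Let $\psi$ be as in Lemma 2.5, and let $m=\int|g_1|^p$.

*Step 1: three expansions.* In Steps 1 and 2 we take $\|h\|_2=1$. All error terms refer to $\delta\to0$ and are uniform in $h$ and in the index $i$.

The variable $G_h$ is standard Gaussian, and $g_i-h_iG_h$ is centred and independent of it. Hence $\int g_i\psi(G_h)=mh_i$. By Lemmas 2.4 and 2.5,
$$\int X_h\psi(X_h)=m+o(1),\qquad\int x_i\psi(X_h)=mh_i+o(1).\tag{6}$$

Next let $\Psi(s)=\int\psi(g_1+s)$. This is the convolution of $\psi$ with the Gaussian density, so it is smooth and odd. Differentiating the density gives
$$\Psi'''(0)=\int\psi(g_1)(g_1^3-3g_1)=(p+1)m-3m=(p-2)m,$$
and it bounds $|\Psi^{(4)}(s)|$ by a constant multiple of $(1+|s|)^{p-1}$.

The variables $G_h$ and $Y_h$ are independent, with $\int Y_h=0$ and $\int Y_h^3=2\sum_lh_l^3$. Taylor's formula and Lemma 2.4 therefore yield
$$\int\psi(X_h)=\int\Psi(\delta Y_h)=\frac{(p-2)m}{3}\,\delta^3\sum_lh_l^3+O(\delta^4).$$
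Let $c$ be the constant function $3/\big((p-2)\delta^3\big)$. Then
$$\int c\,\psi(X_h)=m\sum_lh_l^3+o(1).\tag{7}$$

*Step 2: a norm inequality.* With $s=|h_i|$, we have $|\sum_{l\ne i}h_l^3|\le(1-s^2)^{3/2}$. Consequently,
$$h_i\Big(h_i-\sum_lh_l^3\Big)\le s^2(1-s^2)+s(1-s^2)^{3/2}\le\frac14+\frac{3\sqrt3}{16}<\frac7{12}.\tag{8}$$
For $\theta\in[0,1]$, put
$$W=-X_h+\tfrac32\theta h_i(x_i-c).$$
From (6)–(8),
$$\int W\psi(X_h)\le m\Big(-1+\frac32\cdot\frac7{12}\Big)+o(1)=-\frac m8+o(1).$$
Fix $\delta$ so small that this integral is at most $-m/16$, and $\|X_h\|_p\ge\frac12m^{1/p}$, for all unit $h$, all $i$ and all $\theta$.

With $\delta$ fixed, the functions $W$ and $X_h$ range over bounded subsets of $L_p$. By Lemma 2.5, there is $\lambda\in(0,1)$, independent of $h,i,\theta$, such that $\int W\psi(X_h+\lambda W)\le0$. Convexity gives $|u+v|^p\le|u|^p+pv\psi(u+v)$ for real $u,v$. Hence
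$$\|X_h+\lambda W\|_p\le\|X_h\|_p.\tag{9}$$

*Step 3: the mapping.* The operator $a\mapsto X_a$ is an isomorphic embedding of $\ell_2$ into $L_p$. Therefore $x_n\rightharpoonup0$, and
$$C=\Big\{X_a:\ a_l\ge0\text{ for all }l,\ \ \sum_la_l\le1\Big\}$$
is bounded, closed and convex. For $z=X_a\in C$, define
$$\ell_i(z)=a_i-\tfrac13,\qquad S_0z=(1-\lambda)z+\lambda c,\qquad S_iz=S_0z+\tfrac32\lambda\,\ell_i(z)_+\,(x_i-c).$$

The mapping $S_0$ is nonexpansive. To check $S_i$, let $z=X_a$ and $z'=X_{a'}$, where $a-a'=th$ with $t>0$ and $\|h\|_2=1$. Then $\ell_i(z)_+-\ell_i(z')_+=\theta th_i$ for some $\theta\in[0,1]$. Thus
$$S_iz-S_iz'=t(X_h+\lambda W),$$
and (9) gives $\|S_iz-S_iz'\|_p\le\|z-z'\|_p$.

At most two coordinates of $a$ exceed $1/3$, so Lemma 3.3 applies with $k=2$. Since $\ell_n(x_n)=2/3$, we have $x_n=S_nx_n\in Tx_n$. On the other hand, $T0=\{\lambda c\}$ and $\lambda c\neq0$. Replacing each value by its convex hull proves the last assertion. □

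**Remark 3.1.** The mapping in Theorem 3.3 is not a self-mapping, which Theorem 1.1 also allows. For $p$ close to $1$, two values suffice for self-mappings too.

Indeed, use the construction of Theorem 3.2 with $c=1/100$ and $x_n=\mathbf 1_{A_n}$, where the $A_n$ are independent sets of measure $1/10$. The weak limit of $\{x_n\}$ is $1/10$. As $p\downarrow1$,
$$\ell_n(x_n)\to0.108,\qquad\ell_n(x_l)=\ell_n(1/10)\to-0.072\quad(l\ne n),$$
and these quantities do not depend on $n$ or $l$. So (5) holds with $k=2$ and $\beta=0.06$ for $p$ close to $1$, and $T(1/10)=\{c\}$. We do not know whether two-valued *self*-mappings of this kind exist for every $p\ne2$.

## 4. APPLICATION AND NUMERICAL EXAMPLE

### 4.1. Application to the Mann iteration

For $T:C\to K(C)$, consider
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n,\qquad y_n\in Tx_n.\tag{10}$$
As in the multi-valued step of the algorithm in [1], the selections $y_n$ are arbitrary.

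**Theorem 4.1.** *Let $E$ be uniformly convex and smooth, and let $\{\alpha_n\}\subset[a,b]\subset(0,1)$.*

*(i) Suppose that $E$ satisfies the Opial condition. If $T:C\to K(C)$ is nonexpansive, has a fixed point and satisfies the endpoint condition, then every sequence (10) converges weakly to a point of $F(T)$.*

*(ii) Suppose that $E$ fails the Opial condition. Then there are a bounded closed convex set $C$, a nonexpansive $T:C\to KC(C)$ with $F(T)=\{0\}$ and $T0=\{0\}$, and a sequence (10) that does not converge weakly. If $E$ is separable, $C$ can be its closed unit ball.*

*Proof.* (i) This is the standard argument (compare [16]). For $p\in F(T)$, the endpoint condition gives $\|y_n-p\|\le\|x_n-p\|$. Hence $\|x_n-p\|$ is nonincreasing, and Lemma 2.3 gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a(1-b)g(\|x_n-y_n\|).$$
Thus $\|x_n-y_n\|\to0$. By Theorem 3.1, every weak cluster point is a fixed point. If $p\ne q$ were two such points, the Opial condition would make each of $\lim_n\|x_n-p\|$ and $\lim_n\|x_n-q\|$ smaller than the other.

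(ii) Apply Lemma 3.1 to $E$ and normalize the vectors $x_n-c$. This gives unit vectors $w_n$ with
$$w_n\rightharpoonup w\ne0,\qquad\liminf_n\|w_n-z\|\ge1\quad(z\in E).\tag{11}$$
Let $E_0$ be a separable closed subspace containing all $w_n$; take $E_0=E$ if $E$ is separable. By (11) with $z=w$, it is infinite-dimensional. Let $C$ be its closed unit ball.

*Step 1: connected cones.* Choose finite-dimensional subspaces $M_1\subset M_2\subset\cdots$ whose union is dense in $E_0$. Put
$$U_k=\Big\{v\in E_0:\ \|v\|<\big(1+\tfrac1k\big)\,d(v,M_k)\Big\}.$$
These sets are open and decreasing. They omit $0$ and are invariant under multiplication by nonzero scalars.

By (11) and the compactness of bounded closed subsets of $M_k$, we have $d(w_n,M_k)\to1$ for each $k$. Passing to a subsequence, we may assume that $w_k\in U_k$ for all $k$.

The quotient map $E_0\to E_0/M_k$ is open. It sends $U_k$ onto the connected set $(E_0/M_k)\setminus\{0\}$. Its fibres in $U_k$ are convex, being intersections of cosets with open balls. A partition of $U_k$ into two nonempty open sets would therefore induce such a partition of its image. So $U_k$ is connected. Being open, it is polygonally connected.

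*Step 2: motion with little loss of norm.* Fix $k$. Join $(-1)^kw_k$ to $(-1)^{k+1}w_{k+1}$ by a polygon in $U_k$, and normalize it. We obtain a Lipschitz path $v:[0,1]\to U_k$ on the unit sphere of a finite-dimensional subspace.

On that subspace the smooth norm is continuously differentiable away from $0$. Writing $Ju$ for the norming functional of a unit vector $u$, we thus have, uniformly in $u$ within the subspace,
$$\|u+d\|=1+\langle d,Ju\rangle+o(\|d\|).\tag{12}$$

For an integer $N$, put
$$v_i=v(i/N),\qquad q=1-2^{-k}/N,\qquad z_i=q^iv_i\qquad(0\le i\le N).$$
Since $\|v_{i+1}\|=1$ and $\|v_{i+1}-v_i\|=O(1/N)$, formula (12) gives $\langle v_{i+1}-v_i,Jv_i\rangle=o(1/N)$, uniformly in $i$. A second application of (12) gives
$$\big\|z_i+a^{-1}(z_{i+1}-z_i)\big\|=q^i\Big(1-\frac{2^{-k}}{aN}+o(1/N)\Big).$$
Fix $N=N_k$ so large that the right side is less than $q^i=\|z_i\|$ for all $i<N$. By convexity of the norm,
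$$\big\|z_i+\alpha^{-1}(z_{i+1}-z_i)\big\|<\|z_i\|\qquad(a\le\alpha\le1).\tag{13}$$
Also $q^N\ge1-2^{-k}$.

*Step 3: the iteration.* Concatenate these finite strings for $k=1,2,\dots$, rescaling each so that it begins where the preceding one ends. We obtain a sequence $\{x_n\}\subset C$ whose norms decrease to a number
$$\sigma\ge\prod_{k\ge1}(1-2^{-k})>0.$$
The $k$th string lies in $U_k$ and starts at $\sigma_k(-1)^kw_k$, where $\sigma_k\to\sigma$. Thus $\{x_n\}$ has the two distinct weak cluster points $\pm\sigma w$.

Put $y_n=x_n+\alpha_n^{-1}(x_{n+1}-x_n)$. By (13), $\|y_n\|<\|x_n\|\le1$. If $x_n$ belongs to the $k$th string and $z\in C$, then
$$\|x_n-z\|\ge d(x_n,M_k)-d(z,M_k)\ge\tfrac k{k+1}\|x_n\|-d(z,M_k).$$
It follows that
$$\big(\|y_n\|-\|x_n-z\|\big)_+\le\tfrac1{k+1}+d(z,M_k)\longrightarrow0.$$
Lemma 3.2 with $c=0$ gives a nonexpansive $T:C\to KC(C)$ with $F(T)=\{0\}$, $T0=\{0\}$ and $y_n\in Tx_n$. Hence $\{x_n\}$ satisfies (10). □

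In particular, the theorem of Reich [13] does not extend to (10) in any $L_p[0,1]$ with $1<p<\infty$ and $p\neq2$. Part (ii) exhibits one admissible sequence of selections. It makes no assertion about special rules, such as choosing a nearest point of $Tx_n$.

### 4.2. Numerical example

Let $E=L_3[0,1]$. Let $x_n$ be the indicator function of the set of numbers whose $n$th digit in base $5$ is $0$. Then $x_n\rightharpoonup1/5$, both in $L_3$ and weak$^*$ in $L_\infty$. For every $z\in E$,
$$\lim_n\|x_n-z\|_3^3=\int_0^1\Big(\tfrac15|1-z|^3+\tfrac45|z|^3\Big)\ge\frac4{45},$$
since the integrand is smallest at the value $1/3$.

Take $c=1/3$ and $r=(4/45)^{1/3}\approx0.4463$, so that $\|x_n-c\|_3=r$ for every $n$. Lemma 3.2 with $y_n=x_n$ shows that
$$Tz=\overline{\mathrm{co}}\left(\Big\{\tfrac13\Big\}\cup\Big\{\tfrac13+\Big(1-\frac{\|z-x_n\|_3}{r}\Big)_+\big(x_n-\tfrac13\big):n\ge1\Big\}\right)$$
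defines a nonexpansive mapping $L_3\to KC(L_3)$ for which every $x_n$ is a fixed point. However,
$$\|x_n-\tfrac15\|_3=(68/625)^{1/3}\approx0.4774>r.$$
Hence $T(1/5)=\{1/3\}$, and the weak limit of these fixed points has residual $2/15$.
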